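# Profiting from Collateral Incisions in DeLP: An Approximation Threshold for Programs without Strict Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** Argument Theory Change warrants a new argument in a defeasible logic program by deleting defeasible rules. A deleted rule may belong to several arguments, and Moguillansky, Rotstein, Falappa, García and Simari asked how far an operator should go in exploiting such collateral incisions. We give a quantitative answer. Suppose that the dialectical tree is part of the input and that each deletable rule occurs in at most $s$ of its nodes. For programs without strict rules, a polynomial-time operator deletes at most $\Omega\cdot(s+1)$ times the optimal number of rules, where $\Omega=0.5671\ldots$ solves $\Omega e^{\Omega}=1$. This constant is best possible. For every $\varepsilon>0$ and all sufficiently large $s$, the ratio $(\Omega-\varepsilon)s$ is NP-hard to achieve, even under generalized specificity and with lines of at most three arguments. If no rule is shared between pro and con arguments, the ratio $(s+1)/2$ is achievable, while for $s\ge3$ the ratio $s/2-\varepsilon$ is not, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. With strict rules and unrestricted sharing, the ratio $N^{1-\varepsilon}$ is NP-hard on trees with $N$ nodes, already for $s=3$.

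## 1 Introduction and Background

Defeasible Logic Programming (DeLP) decides whether an argument is warranted by evaluating a tree of defeaters (García and Simari 2004). Moguillansky et al. (2011) apply Argument Theory Change (ATC) to this formalism. Their operator adds an argument $\mathcal A$ to a program, selects arguments that stand in the way of its warrant, and deletes rules from them. Every other argument that uses a deleted rule disappears as well. These *collateral incisions* may remove several obstacles at once, but they may also remove defenders of $\mathcal A$.

The authors note that their operator need not delete the fewest possible rules. In their Section 6.1 they ask how much effort should go into the search for shared incisions, and they leave this question to implementations. The present article bounds what any polynomial-time implementation can achieve, whether or not it is built from selections and incisions.

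Our parameter is the *overlap* $s$, the largest number of nodes of the dialectical tree that contain the same deletable rule. The tree is part of the input, and we compare the number of deleted rules with the optimum. Throughout, $\Omega=0.5671\ldots$ is the constant defined by $e^{-\Omega}=\Omega$; the symbol is never used as asymptotic notation.

| Instances | Ratio achieved in polynomial time | Ratio excluded, for every $\varepsilon>0$ |
|---|---|---|
| No strict rules | $\Omega\cdot(s+1)$ | $(\Omega-\varepsilon)s$ for large $s$, unless $\mathrm P=\mathrm{NP}$ |
| No rule in both a pro and a con argument | $(s+1)/2$ | $s/2-\varepsilon$ for $s\ge3$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$ |
| Strict rules allowed, $N$ nodes | | $N^{1-\varepsilon}$ for $s=3$, unless $\mathrm P=\mathrm{NP}$ |

The first row is the main result. It also holds if the absence of strict rules is replaced by ATC's cautiousness principle for the root's direct defeaters. All lower bounds use actual programs under generalized specificity, so they do not rely on a preference relation tailored to the reduction.

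Section 2 illustrates the two effects of sharing, and Section 3 recalls the background. Section 4 analyzes the branches of a dialectical tree and shows how to build programs with prescribed trees. Section 5 proves the lower bounds, and Section 6 gives the operator. Sections 7 and 8 contain related work and conclusions.

## 2 Motivation

Suppose that a proposed regulation meets several objections, and that provisions must be repealed until it prevails. A provision cited throughout the debate may be a very good candidate for repeal or a very bad one.

**Example 1.** Let $\mathcal A$ have $s$ direct defeaters. Each has one defeater, which is in turn defeated by a leaf. The $s$ leaves share a rule $r$, and no other rule is shared. Deleting $r$ warrants $\mathcal A$. An operator that incises only direct defeaters must delete $s$ rules.

**Example 2.** Let $r$ belong to three direct defeaters that are leaves, and to the only child of each of four other direct defeaters. Suppose that these children are leaves too. Deleting $r$ disposes of three objections and revives four.

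Example 1 shows that incising direct defeaters, as ATC's rules-preserving criterion initially prescribes, can lose a factor of $s$. We ask how much of this factor can be recovered efficiently. Lemma 2 below turns both examples into programs.

## 3 Overviews

### 3.1 Defeasible Logic Programming Overview

A program $\mathcal P=(\Pi,\Delta)$ is finite and ground. The non-contradictory set $\Pi$ contains facts and strict rules ($\leftarrow$), and $\Delta$ contains defeasible rules (⤙). Strong negation is written $\sim$.

An *argument* for a literal $\beta$, its *claim*, is a minimal set $\mathcal B\subseteq\Delta$ such that $\Pi\cup\mathcal B$ derives $\beta$ and is non-contradictory. Arguments contained in $\mathcal B$ are its *sub-arguments*. Two literals *disagree* if they are contradictory together with $\Pi$. An argument $\mathcal C$ *defeats* $\mathcal B$ if its claim disagrees with that of a sub-argument $\mathcal B'$ of $\mathcal B$ which is not strictly preferred to $\mathcal C$. The defeat is *proper* if $\mathcal C$ is strictly preferred to $\mathcal B'$, and *blocking* otherwise.

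A *line* is a sequence in which each argument defeats its predecessor. Arguments in odd positions are *pro*, and the others are *con*. A line is *acceptable* if:

- its pro arguments are jointly non-contradictory with $\Pi$, and so are its con arguments;
- no two consecutive defeats are blocking;
- no argument is repeated.

García and Simari also forbid sub-arguments of earlier arguments. Our results hold under either convention.

The acceptable lines starting at $\mathcal A$ form its *dialectical tree*. A node is *undefeated* if none of its children is undefeated, and $\mathcal A$ is *warranted* if the root is undefeated.

**Definition 1 (Generalized Specificity; García and Simari 2004).** Let $\Pi_G$ be the set of strict rules, without the facts. A set $H$ of derivable literals *activates* an argument $\mathcal B$ for $\beta$ if $\Pi_G\cup H\cup\mathcal B$ derives $\beta$. It does so *non-trivially* if $\Pi_G\cup H$ does not derive $\beta$. We write $\mathcal C\succ\mathcal B$ if every set that activates $\mathcal C$ non-trivially activates $\mathcal B$, and some set activates $\mathcal B$ non-trivially without activating $\mathcal C$.

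The relation $\succ$ is asymmetric, directly from this definition.

### 3.2 Argument Revision Overview

An *instance* consists of a program $\mathcal P=(\Pi,\Delta)$, an argument $\mathcal A$ of $(\Pi,\Delta\cup\mathcal A)$, and the dialectical tree $\mathcal T$ of $\mathcal A$ in the latter program, written out in full.

As in ATC's hypothetical trees, we assume that deleting rules does not change the defeats among surviving arguments. This will hold in each of our constructions. Deleting a set of rules therefore removes from $\mathcal T$ the nodes that contain one of them, together with their descendants.

**Definition 2 (Warranting Set, Ratio, Overlap).** A set $\Psi\subseteq\Delta\setminus\mathcal A$ is *warranting* if $\mathcal A$ is warranted from $(\Pi,(\Delta\cup\mathcal A)\setminus\Psi)$. The least size of such a set is $\mathrm{opt}$. An operator has *ratio* $c$ on a class of instances if, on each of them, it deletes a warranting set of size at most $c\cdot\mathrm{opt}$. The *overlap* is the largest number of nodes of $\mathcal T$ that contain the same rule of $\Delta\setminus\mathcal A$.

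Moguillansky et al. (2011) state three postulates for the revised program $\mathcal P*\mathcal A$.

- **(inclusion)** $\mathcal P*\mathcal A\subseteq\mathcal P\cup\mathcal A$.
- **(success)** $\mathcal P*\mathcal A$ warrants $\mathcal A$.
- **(core-retainment)** For each deleted rule $r$ there is $\mathcal P'\subseteq\mathcal P$ such that $\mathcal P'\cup\mathcal A$ warrants $\mathcal A$ and $\mathcal P'\cup\mathcal A\cup\{r\}$ does not.

They call a selection of arguments *cautious* if each selected argument has a rule that belongs to no other argument of $\mathcal T$.

### 3.3 Projection Games Overview

A *projection game* consists of a bipartite graph $(V,W,E)$, alphabets $\Sigma$ and $\Gamma$, and a map $\pi_f:\Sigma\to\Gamma$ for each edge $f$. A labelling $\ell$ assigns labels from $\Sigma$ to $V$ and labels from $\Gamma$ to $W$. It satisfies $f=(v,w)$ if $\pi_f(\ell(v))=\ell(w)$. The *value* is the largest fraction of edges satisfied by one labelling. We use two published results.

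**Fact 1** (Arora et al. 1998; Raz 1998; regular form in Feige 1998). For every $\delta>0$ it is NP-hard to distinguish projection games of value $1$ from those of value at most $\delta$. This holds when all vertices of $V$ have degree $d_V$, all vertices of $W$ have degree $d_W$, and $d_V,d_W,|\Sigma|,|\Gamma|$ depend only on $\delta$.

**Fact 2** (Minzer and Zheng 2024, Theorem 1.3). For every small $\eta>0$ there are arbitrarily large $q$ for which it is NP-hard to distinguish projection games of value at least $1-\eta$ from those of value at most $q^{\eta-1}$, where $|\Sigma|+|\Gamma|\le q$.

## 4 About Branches and Shared Rules

**Definition 3 (Branch).** A *branch* is the subtree rooted at a direct defeater of $\mathcal A$, called its *top*. After some non-root nodes have been removed, a branch is *open* if its top survives undefeated, and *closed* otherwise.

A set of rules is warranting exactly when its deletion leaves all branches closed.

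**Lemma 1.** Suppose that a branch is closed after removing a set $X$ of con nodes and a set $Y$ of non-root pro nodes, with their descendants. It remains closed if $X$ is enlarged and $Y$ is reduced.

*Proof.* Working upwards, put $u(v)=1$ if $v\notin X\cup Y$ and $u$ vanishes on all children of $v$. Otherwise put $u(v)=0$. On surviving nodes, $u$ indicates being undefeated, so a branch is open exactly when $u$ is $1$ at its top. By induction from the leaves, enlarging $X$ and reducing $Y$ can only decrease $u$ on con nodes and increase it on pro nodes. ∎

**Definition 4 (Safe and Separated Trees).** A rule is *safe* if it occurs in no pro node, the root included. A tree is *safe* if every top contains a safe rule. It is *separated* if all rules of all con nodes are safe.

**Proposition 1.** The tree is safe in each of the following cases:

1. the program has no strict rules;
2. the selection of the direct defeaters is cautious;
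3. the tree is separated.

*Proof.* Let $\mathcal B$ be a top, with claim $\beta$. This literal disagrees with one derived from $\Pi\cup\mathcal A$. Every line contains $\mathcal A$ as a pro argument, so by acceptability no pro argument derives $\beta$. In particular, $\mathcal B$ is non-empty and never occurs as a pro argument. This settles cases 2 and 3.

In case 1, $\mathcal B$ contains a rule with head $\beta$. By minimality, any argument containing that rule derives $\beta$. Hence the rule is safe. ∎

In a safe tree, deleting a safe rule from the top of each open branch is warranting, by Lemma 1. This has ratio $s$ at overlap $s$, because each open branch must contain a rule of an optimal set. It is the baseline against which the following results should be read.

For the lower bounds we need to prescribe how rules are shared.

**Definition 5 (Token Tree).** A *token tree* is a finite rooted tree in which each non-root node $v$ carries a possibly empty finite set $K(v)$ of *tokens*. For a set $S$ of tokens, $\mathrm{open}(S)$ is the number of branches that are open after removing the nodes that carry a token of $S$.

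**Lemma 2.** Given a token tree in which each token occurs at most $s\ge1$ times, one can construct in polynomial time an instance without strict rules that has the following properties under generalized specificity.

1. Its dialectical tree is the given tree, with one rule for each token. Every other rule occurs in only one node.
2. Its overlap is at most $s$, and every selection is cautious.
3. $\mathrm{opt}=\min_S\big(|S|+\mathrm{open}(S)\big)$.

*Proof.* Let $\Pi=\{t,t'\}$. Introduce $x_\tau ⤙ t$ for every token $\tau$, and $p_v ⤙ t$ for every node $v$. For each node $v$ with parent $u$, introduce
$$r_v:\qquad {\sim}p_u\ ⤙\ t,\ t',\ p_v,\ (x_\tau)_{\tau\in K(v)}.$$
Put $\mathcal A=\{p_{\mathrm{root}} ⤙ t\}$, and let $\Delta$ contain the other rules.

The non-empty arguments are the one-rule arguments for the literals $x_\tau$, the one-rule arguments $\mathcal A_v$ for the literals $p_v$, and
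$$\mathcal B_v=\{r_v,\ p_v ⤙ t\}\cup\{x_\tau ⤙ t:\tau\in K(v)\}$$
for ${\sim}p_u$, where $u$ is the parent of $v$. The only disagreeing claims are the pairs $p_u,{\sim}p_u$.

A set that activates $\mathcal B_v$ non-trivially contains $t$, so it activates $\mathcal A_u$. The set $\{t\}$ activates $\mathcal A_u$ non-trivially and does not activate $\mathcal B_v$. Thus $\mathcal B_v\succ\mathcal A_u$, whichever other defeasible rules are present. It follows that $\mathcal A_u$ does not defeat $\mathcal B_v$. The defeaters of the argument at any node are therefore exactly the arguments at its children, and these defeats are proper.

Along a path from the root, the pro arguments derive $p_v$ only for pro nodes $v$, and ${\sim}p_v$ only for con nodes $v$. The reverse holds for the con arguments. Each $\mathcal B_v$ has the private rule $r_v$. Hence every such path is acceptable, and items 1 and 2 follow.

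Given $S$, delete its token rules and the rule $r_v$ at the top of each branch still open. This gives a warranting set of size $|S|+\mathrm{open}(S)$. Conversely, let $\Psi$ be warranting, and let $S$ consist of the tokens whose rules lie in $\Psi$. Each branch left open by $S$ contains a further rule of $\Psi$, and that rule occurs in no other branch. Hence $|\Psi|\ge|S|+\mathrm{open}(S)$. ∎

## 5 Limits of Minimal Change

### 5.1 Programs without Strict Rules

The main reduction combines the effects in Examples 1 and 2. Each shared rule closes some branches and opens others. Deletions that follow a perfect labelling cancel each other's damage. If the game has small value, the benefit of successive deletions decays exponentially while their damage grows linearly. The constant $\Omega$ comes from the balance
$$\min_{x\ge0}\,(e^{-x}+\Omega x)=\Omega(1+\Omega),\tag{1}$$
where the minimum is attained at $x=\Omega$.

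**Theorem 1.** For every $\varepsilon>0$ there is $s_0$ such that, for every $s\ge s_0$, it is NP-hard to achieve ratio $(\Omega-\varepsilon)s$ on instances of overlap at most $s$. This holds under generalized specificity, for programs without strict rules, when all lines have at most three arguments and all selections are cautious.

*Proof.* Fix an integer $h>\max(4,4/\varepsilon)$, and put
$$R=2h(h+1),\qquad T=4R,\qquad \delta=\frac1{h(h+1)^2T^2}.$$
Take a game from Fact 1 for this $\delta$.

A *star* is a sequence $(f_0,\ldots,f_h)$ of edges with a common endpoint in $W$, with repetitions allowed. Write $v_i$ for the endpoint of $f_i$ in $V$. For each $v\in V$ and each position $i$, exactly $D=d_Vd_W^{\,h}$ stars have $v_i=v$. There are $D|V|$ stars in total.

The tokens are the pairs in $V\times\Sigma$. For a given star and $b\in\Gamma$, put
$$X_i(b)=\{(v_i,a):\pi_{f_i}(a)=b\}.$$
Let $L$ be a multiple of $h^{|\Gamma|+1}(2R)^{|\Sigma|}$, to be fixed below. The token tree has three kinds of branches.

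- **Cover branches.** For every star and every map $y:\Gamma\to\{1,\ldots,h\}$, take $L/h^{|\Gamma|}$ copies of a single node carrying $\bigcup_{b}X_{y(b)}(b)$.
- **Damage branches.** For every star and every $b\in\Gamma$, take $\lceil\Omega L/h\rceil$ copies of a branch with two nodes. Its top carries $X_0(b)$, and the child carries $X_1(b)\cup\dots\cup X_h(b)$.
- **Penalty branches.** For every $v\in V$, every map $g:\Sigma\to\{1,\ldots,R\}\times\{0,1\}$ and every $\rho\in\{1,\ldots,R\}$, take $DL/(h(2R)^{|\Sigma|})$ copies of a branch with three nodes. Its top carries no token. Its two children carry $\{(v,a):g(a)=(\rho,0)\}$ and $\{(v,a):g(a)=(\rho,1)\}$.

*Overlap.* Fix a token $(v,a)$. Each of the $hD$ pairs consisting of a star and a position $i\ge1$ with $v_i=v$ places it in $L/h$ cover nodes. Each of the $(h+1)D$ such pairs with $i\ge0$ places it in $\lceil\Omega L/h\rceil$ damage nodes. It also lies in $DL/h$ penalty nodes. Its number of occurrences is therefore at most
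$$(1+1/h)(1+\Omega)DL+(h+1)D.$$
Choose the largest admissible $L$ for which this is at most $s$. All parameters other than $L$ are independent of $s$. So, for all sufficiently large $s$,
$$(1+1/h)(1+\Omega)DL\ge(1-1/h)s.\tag{2}$$
Now apply Lemma 2. For fixed $s$, the construction takes polynomial time.

*Games of value 1.* Let $\ell$ satisfy every edge, and take $S=\{(v,\ell(v)):v\in V\}$. Consider a star whose common endpoint has label $b^*$. For every $i$, the set $S$ meets $X_i(b)$ exactly when $b=b^*$.

Every cover node of this star is thus removed. Its damage branches for $b^*$ lose their tops, and its other damage branches keep their children. Every penalty branch keeps a child, since only one token of each vertex is deleted. All branches are closed, so
$$\mathrm{opt}\le|V|.\tag{3}$$

*Games of value at most $\delta$.* Let $S$ be any set of tokens, and put $S_v=\{a:(v,a)\in S\}$. Call $v$ *heavy* if $|S_v|\ge T$, and *light* otherwise. For a star, put $Y_i=\pi_{f_i}(S_{v_i})$. We divide the stars into three classes.

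(a) *Some $v_i$ is heavy.* Consider a heavy vertex $v$, fix $\rho$, and choose $g$ uniformly. Each child in the corresponding penalty branch survives with probability at most
$$(1-1/(2R))^{4R}\le e^{-2}<1/4.$$
Thus at least half of the $RDL/h$ penalty branches of $v$ are open, which is at least $(h+1)DL$ branches. The vertex $v$ belongs to at most $(h+1)D$ stars. We can therefore assign $L$ open penalty branches to each star of class (a), without assigning any branch twice.

(b) *All $v_i$ are light, and $Y_0,\ldots,Y_h$ are pairwise disjoint.* Put $j=|Y_1\cup\dots\cup Y_h|$. The cover branch of $y$ is open exactly when $b\notin Y_{y(b)}$ for all $b$. This excludes one value of $y(b)$ for each of $j$ labels $b$, so $L(1-1/h)^j$ cover branches are open. The damage branches of those $j$ labels lose their children and keep their tops, so they are open too.

Put $x=j/(h-1)$. Since $\ln(1-1/h)\ge-1/(h-1)$, equation (1) shows that the number of open branches of this star is at least
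$$L\Big((1-1/h)^j+\frac{\Omega j}{h}\Big)\ge(1-1/h)L(e^{-x}+\Omega x)\ge\kappa L,$$
where $\kappa=(1-1/h)\,\Omega(1+\Omega)<1$.

(c) *All $v_i$ are light, and two of the sets $Y_i$ intersect.* Fix positions $i\ne i'$. Let $p$ be the fraction of all stars for which $v_i$ and $v_{i'}$ are light and $Y_i\cap Y_{i'}\ne\emptyset$.

Label the game at random, as follows. Each $v$ chooses a uniform member of $S_v$. Independently, each $w$ chooses a uniform incident edge $f'=(v',w)$ and a uniform $a\in S_{v'}$, and takes the label $\pi_{f'}(a)$. An arbitrary label is used when the relevant set is empty.

For a uniform edge $f$ and the edge $f'$ chosen at its endpoint in $W$, the pair $(f,f')$ is distributed as $(f_i,f_{i'})$ in a uniform star. The expected fraction of satisfied edges is therefore at least $p/T^2$, and so $p\le T^2\delta$. Summing over pairs of positions, class (c) contains at most a fraction $(h+1)^2T^2\delta=1/h$ of the stars.

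Each star in class (a) or (b) accounts for at least $\kappa L$ open branches, and no branch is counted twice. By (2),
$$\mathrm{open}(S)\ge(1-1/h)D|V|\,\kappa L\ge\frac{(1-1/h)^3}{1+1/h}\,\Omega s|V|\ge(1-4/h)\,\Omega s|V|.$$
Lemma 2 gives $\mathrm{opt}>(\Omega-\varepsilon)s|V|$. Together with (3), this shows that an operator of ratio $(\Omega-\varepsilon)s$ distinguishes the two kinds of games. ∎

### 5.2 Separated Trees

In a separated tree, no rule of a con argument belongs to a defender of the root. Damage branches are then unavailable, but a lower bound linear in $s$ remains. The proof adapts the random degree reduction of Trevisan (2001), Laekhanukit (2014), and Lee and Manurangsi (2024).

**Theorem 2.** Let $s\ge3$ and $\varepsilon>0$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time operator has ratio $s/2-\varepsilon$ on separated trees of overlap at most $s$. This holds under generalized specificity, for programs without strict rules and lines of four arguments.

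*Proof.* Fix $0<\eta\le1/8$ so small that $(1-5\eta)/(2/s+\eta)>s/2-\varepsilon$, and put $T=s/\eta$. Take a game from Fact 2 with $q^\eta\ge e^3T^2/(4\eta)$. In particular, $q^\eta\ge4e$.

Replace each edge by $s$ parallel edges, obtaining $m$ edges in total. A vertex of original degree $d$ now has $sd$ edge ends. Split it into $d$ *copies*, each with $s$ slots, and assign the ends to the slots by a uniformly random bijection. Do this independently at all vertices. The result is an $s$-regular multigraph on $2m/s$ copies.

The tokens are the pairs consisting of a copy and a label from its alphabet. There are at most $mq$ of them. For each edge $f$, joining copies $v$ and $w$, form a branch whose top has one child for each $b\in\Gamma$. The child for $b$ has two leaves below it, which carry
$$\{(v,a):\pi_f(a)=b\}\qquad\text{and}\qquad\{(w,b)\}.$$
No other node carries tokens. Each token occurs in $s$ nodes, all of them con, so Lemma 2 yields a separated tree of overlap at most $s$.

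A set $S$ closes the branch of $f$ exactly when it contains $(v,a)$ and $(w,\pi_f(a))$ for some $a$. In that case we say that $S$ *covers* $f$.

If the game has value at least $1-\eta$, give each copy the label of its original vertex in an optimal labelling. This shows that $\mathrm{opt}\le(2/s+\eta)m$.

Suppose now that the value is at most $q^{\eta-1}$. Call a token set *light* if it contains at most $T$ tokens of each copy. We claim that, with probability at least $1/2$, every light set $S$ with $|S|\le m$ covers fewer than $|S|+4\eta m$ edges.

Fix such a set, of size $k$. Let $p_f$ be the probability that $S$ would cover $f$ if the ends of $f$ were placed in independent uniform slots of their vertices. Label each original vertex by choosing a uniform copy and then a uniform token of $S$ at that copy, if there is one. This satisfies $f$ with probability at least $p_f/T^2$. Hence
$$\sum_f p_f\le mT^2q^{\eta-1}.$$

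Under a random bijection onto $n$ slots, a prescribed injective placement of $l$ ends has probability
$$\frac1{n(n-1)\cdots(n-l+1)}\le\Big(\frac en\Big)^l,$$
because the denominator is at least $(n!)^{l/n}\ge(n/e)^l$. A fixed set $J$ of $j$ edges is consequently covered with probability at most $e^{2j}\prod_{f\in J}p_f$. For $j=\lceil k+4\eta m\rceil$, the probability that $S$ covers at least $j$ edges is thus at most
$$\frac{e^{2j}(\sum_fp_f)^j}{j!}\le\Big(\frac{e^3mT^2q^{\eta-1}}{j}\Big)^j\le q^{-(1-2\eta)j}.$$

There are at most $(mq)^k/k!\le q^ke^m$ token sets of size $k$. Moreover, $k\le m$ and $\eta\le1/8$ give $k-(1-2\eta)j\le-\eta m$. The claim therefore fails with probability at most
$$(m+1)e^mq^{-\eta m}\le(2e\,q^{-\eta})^m\le1/2.$$

Assume that the claim holds, and let $S$ be any token set with $|S|\le m$. At most $m/T$ copies have more than $T$ tokens in $S$, and these copies meet at most $sm/T=\eta m$ edges. Discarding their tokens leaves a light set. Hence $S$ covers at most $|S|+5\eta m$ edges, and
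$$|S|+\mathrm{open}(S)\ge(1-5\eta)m.$$
This inequality is trivial when $|S|>m$, so $\mathrm{opt}\ge(1-5\eta)m$. An operator of ratio $s/2-\varepsilon$ would therefore distinguish the two cases of Fact 2 with one-sided error at most $1/2$. ∎

**Remark 1.** If the leaves of these trees are selected, every collateral incision falls on a selected argument. This is ATC's *weak profitability* principle. The lower bound thus applies even where that principle is trivial to satisfy.

### 5.3 Programs with Strict Rules

A strict rule can turn two defeasible rules into a defeater even though each of them is usable by a pro argument. The tree need not be safe, and one deletion can force a long sequence of others.

**Theorem 3.** For every $\varepsilon>0$, it is NP-hard to achieve ratio $N^{1-\varepsilon}$, where $N$ is the number of nodes of the tree, if strict rules are allowed. This holds under generalized specificity, with overlap at most $3$ and lines of at most three arguments.

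*Proof.* Satisfiability is NP-complete when each variable occurs at most three times (Tovey 1984). After eliminating pure literals, each literal occurs at most twice. Given such a formula with $n$ variables and an integer $M$, form a token tree with the following branches.

- For each variable $y$, take a single node carrying the literal tokens $y$ and $\neg y$.
- For each clause $c$, take a top carrying $z_{c,0}$ and $z_{c,1}$. For each literal of $c$, it has one child carrying that literal.
- For $1\le j\le M$ and $i\in\{0,1\}$, take a branch $(j,i)$ whose top carries $u_{j,i,0}$ and $u_{j,i,1}$. It has one child, which carries all the tokens $z_{c,i}$ if $j=1$, and carries $u_{j-1,0,i}$ and $u_{j-1,1,i}$ otherwise.

Each token occurs at most three times. The tops carry pairwise disjoint pairs of tokens, and no child carries both tokens of any such pair.

Number the branches $1,\ldots,m$. The program has facts $t,t',t''$, and a rule $x_\tau ⤙ t,t'$ for each token $\tau$. If the top of branch $k$ carries $\tau$ and $\tau'$, add the strict rule ${\sim}a_k\leftarrow x_\tau,x_{\tau'}$. For each child of that top, with token set $J$, add
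$$a_k\ ⤙\ t,\ t',\ t'',\ (x_\tau)_{\tau\in J}.$$
The new argument, for the claim $a$, is
$$\mathcal A=\{a ⤙ a_1,\ldots,a_m\}\cup\{a_k ⤙ t:1\le k\le m\}.$$

The only disagreeing claims are the pairs $a_k,{\sim}a_k$. There is one argument $\mathcal B_k$ for ${\sim}a_k$, consisting of two token rules. The arguments for $a_k$ are $\mathcal A_k=\{a_k ⤙ t\}$ and one argument $\mathcal C_{k,J}$ for each child. By the properties of the pairs, neither $\mathcal B_k$ nor $\mathcal C_{k,J}$ has a proper sub-argument that can be attacked, and $\Pi\cup\mathcal A\cup\mathcal C_{k,J}$ is non-contradictory.

Any set that activates $\mathcal B_k$ or $\mathcal C_{k,J}$ non-trivially contains $t$ and $t'$, and so activates both $\mathcal A_k$ and $\mathcal B_k$. The witnesses $\{t,t'\}$ and $\{t\}$ then give $\mathcal C_{k,J}\succ\mathcal B_k\succ\mathcal A_k$, whichever other defeasible rules are present. The dialectical tree is therefore the given token tree.

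If the formula is satisfiable, deleting the rules of the $n$ literals false under a satisfying assignment is warranting.

Suppose that it is unsatisfiable. A warranting set deletes at least one literal token of each variable, and hence all literal tokens of some clause $c$. It must then delete some $z_{c,i}$. This removes the child in branch $(1,i)$, so some $u_{1,i,i'}$ must be deleted. That removes the child in branch $(2,i')$, and so on. Thus $\mathrm{opt}\ge M$.

Finally, $N=4M+O(n)$. Taking $M=n^{\lceil2/\varepsilon\rceil}$, where we may assume $\varepsilon<1$, gives $M/n>N^{1-\varepsilon}$ for large $n$. ∎

## 6 An Operator Matching the Threshold

In a safe tree, any branch can be closed by one harmless deletion. The following operator pays in advance for each branch that a shared rule might damage, and then uses the greedy method for weighted set cover (Chvátal 1979).

**Algorithm 1 (Revision of a Safe Tree)**

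1. Let $O$ be the set of initially open branches. Choose a safe rule $g_i$ in the top of every branch $i$.
2. For each $r\in\Delta\setminus\mathcal A$, let $C_r\subseteq O$ contain the branches that become closed when only the *con* nodes containing $r$ are removed. Let $F_r$ contain the branches in which $r$ occurs in a *pro* node. Put $w_r=1+|F_r|$.
3. Until the chosen sets $C_r$ cover $O$, choose a rule that minimizes $w_r$ divided by the number of uncovered members of $C_r$.
4. Let $\Psi$ contain every chosen rule $r$, together with the rules $g_i$ for $i\in F_r$.
5. While $\Psi\setminus\{r\}$ is warranting for some $r\in\Psi$, discard that $r$ from $\Psi$.
6. Return $(\Pi,(\Delta\cup\mathcal A)\setminus\Psi)$.

**Theorem 4.** On safe trees of overlap at most $s$, Algorithm 1 runs in time polynomial in the instance, satisfies inclusion, success and core-retainment, and has ratio $\Omega\cdot(s+1)$. On separated trees its ratio is $(s+1)/2$.

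*Proof.* Each $i\in O$ belongs to $C_{g_i}$, and $w_{g_i}=1$. Hence step 3 terminates. The algorithm needs only polynomially many evaluations of the tree.

Consider a branch after step 4. If a chosen rule occurs in one of its pro nodes, its top is removed. Otherwise, no pro node of the branch contains a deleted rule. In that case the branch was initially closed or belongs to a chosen set $C_r$, and Lemma 1 shows that it is closed. So $\Psi$ is warranting, and step 5 keeps it so. Inclusion is immediate, and step 5 ensures core-retainment with $\mathcal P'=\mathcal P\setminus\Psi$.

Whenever step 3 chooses a rule, divide its weight equally among the newly covered branches, and call their shares their *prices*. The sum of the prices is at least $|\Psi|$. Every price is at most $1$, since $g_i$ is available when branch $i$ is covered.

For any rule $r$, list the members of $C_r$ in reverse order of coverage. Just before the $j$-th member is covered, at least $j$ members are uncovered. Its price is therefore at most $\min(1,w_r/j)$.

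Let $\Psi^*$ be optimal. For $i\in O$, let $\Psi_i^*$ contain the rules of $\Psi^*$ that occur in a con node of branch $i$. By Lemma 1, this set is non-empty, and $\Psi_i^*=\{r\}$ implies $i\in C_r$. Charge the price of $i$ in equal parts to the members of $\Psi_i^*$.

Fix $r\in\Psi^*$, and put $a=|C_r|$ and $w=w_r$. Let $b$ count the branches outside $C_r$ in which $r$ occurs in a con node. Each of those branches charges $r$ at most $1/2$. Counting the nodes that contain $r$ gives $a+b+w\le s+1$. The total charge to $r$ is at most
$$\sum_{j=1}^{a}\min(1,w/j)+\frac b2.\tag{4}$$

If $a\le w$, the sum in (4) equals $a\le(a+w)/2$. If $a>w$, it is at most $w(1+\ln(a/w))$. From $\ln(\Omega x)\le\Omega x-1$ and $\ln\Omega=-\Omega$ we obtain
$$1+\ln x\le\Omega\cdot(1+x)\qquad(x>0).$$
Since $\Omega>1/2$, the sum is at most $\Omega\cdot(a+w)$ in both cases. Hence (4) is at most $\Omega\cdot(a+w+b)\le\Omega\cdot(s+1)$. Summing over $r\in\Psi^*$ proves the first ratio.

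In a separated tree, every rule that receives a charge has $w=1$. Then (4) is at most $(a+1)/2+b/2\le(s+1)/2$. ∎

**Corollary 1.** Assume $\mathrm P\ne\mathrm{NP}$. Let $c(s)$ be the infimum of the ratios achievable in polynomial time on instances without strict rules and with overlap at most $s$. Then
$$\lim_{s\to\infty}\frac{c(s)}s=\Omega .$$
The same holds for instances in which the selection of direct defeaters is cautious, whether or not strict rules are allowed.

*Proof.* Combine Proposition 1 with Theorems 1 and 4. ∎

## 7 Related Work

The closest work is Moguillansky et al. (2011), which supplies the revision problem, the postulates, and the notions of collateral incision, cautiousness and profitability. Its minimality results concern the necessity of individual deletions and give no bound relative to a smallest revision. Moguillansky et al. (2012) characterize a propositional version of ATC axiomatically. To our knowledge, no approximation threshold in terms of rule sharing has been published for either version.

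Cecchi et al. (2006) study the complexity of DeLP, and Alfano et al. (2021) study the recomputation of warrant after a given update. Our lower bounds concern the choice of the update. They hold even though the whole tree is available and warrant is easy to test.

Wallner et al. (2017) analyze the complexity of enforcement in abstract argumentation. Rapberger and Ulbricht (2023) show that enforcement is intractable in assumption-based argumentation. Governatori et al. (2012) prove NP-completeness for revising the preferences of a defeasible theory. These works treat other formalisms and other operations of change.

Several of our techniques are borrowed. The prices in Theorem 4 follow Chvátal (1979). The cover branches, and the decoding of short lists of labels, follow Feige's (1998) reduction for maximum coverage. What Theorem 1 adds is the combination with damage that cancels under a perfect labelling, and with penalties that keep the lists short at little cost in overlap.

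Covering with undesirable side effects is studied as red-blue set cover (Carr et al. 2000), and separated trees give special instances of minimum monotone satisfying assignment. Chlamtáč et al. (2023) give approximation algorithms for both problems. Safe trees differ in that each branch can be settled at unit cost, and one deletion can undo the damage caused by another.

Lee and Manurangsi (2024) prove a threshold of $(1/2-o(1))d$ for maximizing the satisfied constraints of a binary constraint system of degree $d$, assuming the Unique Games Conjecture. Minzer and Zheng (2024) remove that assumption. Theorem 2 follows their approach, adapted to several labels per vertex and to an exactly prescribed degree.

## 8 Conclusions

On safe trees, ignoring the benefits of shared rules loses at most a factor $s$. For programs without strict rules, polynomial-time computation can reduce this loss to about $0.567\,s$, and asymptotically no further unless $\mathrm P=\mathrm{NP}$. No efficiently computable selection criterion, rule-based criterion or update rule escapes this bound. The operator that attains it satisfies the three postulates of Moguillansky et al. (2011).

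For separated trees with $s\ge3$, the threshold lies between $s/2$ and $(s+1)/2$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Closing this gap, derandomizing Theorem 2, and determining $c(s)$ for small $s$ remain open.
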